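# KELLAR: Learning Minimal Conjunctive Invariants of Sparse Programs in $n+o(n)$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SORCAR algorithm learns a property-driven conjunctive invariant over $n$ predicates in $2n$ rounds, but its result may contain unnecessary predicates. We give a learner, KELLAR, that continues after the first accepted conjecture and returns an *inclusion-minimal* invariant. Suppose that all minimal invariants have at most $r$ predicates and that $r$ is given. Then KELLAR needs only $n+o(n)$ rounds, in expectation if $r=n^{o(1)}$ and deterministically if $r=o(\log n)$. The leading constant is optimal (in the randomized case, for $r\to\infty$). For $r=\omega(\log n)$, every deterministic learner of minimal invariants needs $2n-o(n)$ rounds. Thus, randomization halves the number of rounds when $\omega(\log n)\le r\le n^{o(1)}$. Our lower bounds also rule out the $O(r\log n)$-round learner that the authors of SORCAR asked for.

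**Keywords:** Invariant synthesis · Horn-ICE learning · Minimal invariants · Randomized algorithms · Lower bounds

## 1 Introduction

Many verifiers search for inductive invariants among the conjunctions over a fixed set $\mathcal P$ of $n$ predicates. In the Horn-ICE framework [4,5,9], this search is a dialogue in which a learner proposes formulas and a teacher accepts or refutes them. Each round invokes a theorem prover, so the number of rounds is a natural measure of cost.

**HOUDINI and SORCAR.** HOUDINI [7] finds the invariant with the most conjuncts after at most $n$ counterexamples. Neider, Saha, Garg, and Madhusudan [14] designed SORCAR to retain only predicates that appear relevant to the assertions. Their main theorem bounds its number of rounds by $2n$. Relevance, however, does not imply that a predicate is needed, and the bound is the same however small the invariants are. They asked whether invariants with $r$ conjuncts can be learned in a sublinear number of rounds, such as the $O(r\log n)$ of Winnow [12].

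**KELLAR.** We call an invariant *minimal* if no proper subset of its conjuncts is an inductive invariant that proves the assertions. A program is *$r$-sparse* if it has a conjunctive invariant and all its minimal invariants have at most $r$ conjuncts. We show that for sufficiently sparse programs, a minimal invariant can be learned within HOUDINI's bound, up to lower-order terms. Table 1 lists the guarantees.

**Table 1.** Round bounds. The last two rows assume an $r$-sparse program and parameters chosen from $r$.

| Algorithm | Final conjunction | Rounds |
|---|---|---|
| HOUDINI [7] | Largest | $n+1$ |
| SORCAR [14] | Relevant predicates | $2n$ |
| Baseline (Sect. 2.2, cf. [11]) | Minimal | $2n$ |
| KELLAR-Random, $r\log n\le\sqrt n$ | Minimal | $n+O\big(n\frac{\log(r\log n)}{\log n}\big)$ expected |
| KELLAR-Layered, $r=o(\log n)$ | Minimal | $n+O(n^{1-1/(r+1)})$ |

Sparsity affects only the number of rounds. On any program with a conjunctive invariant, the two variants in the table return a minimal one within $4n$ and $7n$ rounds, respectively. Unlike SORCAR, they keep querying after an acceptance, and their intermediate conjectures may contain irrelevant predicates. All these rounds are counted.

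**Lower Bounds.** We prove three lower bounds, each of which allows arbitrary Boolean formulas as conjectures.

1. Finding any invariant of an $r$-sparse program can take more than $\frac{r}{r+1}(n-r)$ expected rounds. This answers the question of Neider et al. negatively, already for $r=1$.
2. A deterministic learner needs $2n-o(n)$ rounds to find a minimal invariant once $r=\omega(\log n)$.
3. Without sparsity, even a randomized learner that always returns a minimal invariant needs $2n$ rounds.

### Related Work

Bradley and Manna [3] compute minimal inductive subclauses by repeatedly dropping a literal and running an elimination procedure, at a quadratic number of solver calls in the worst case. The work closest to ours is that of Ivrii, Gurfinkel, and Belov [11] on minimal safe inductive subsets. As we recall it, their optimized algorithm stores implications between clauses in a graph and makes linearly many solver calls. We therefore regard the $2n$ baseline of Sect. 2.2 as known in substance. Our presentation of it uses path-based search for strongly connected components [8]; see [1] for a related algorithm on hypergraphs. Our contribution is to lower the leading constant to one under sparsity and to prove limits on such improvements.

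Berryhill et al. [2] enumerate minimal safe inductive sets. Ghassabani et al. [10] shrink invariants by collecting supporting lemmas, a step that does not guarantee minimality.

Feldman et al. [6] prove exponential query lower bounds for CNF invariants and show that counterexamples to induction are less informative than labeled examples. Our hard programs follow their idea of permitting every transition that respects the intended invariants. The use of cutoffs to abandon long runs is inspired by restart strategies for Las Vegas algorithms [13].

## 2 Background

We first fix the learning model and then describe the two standard procedures on which KELLAR builds.

### 2.1 The Horn-ICE Learning Framework

Let $|\mathcal P|=n\ge1$. We identify subsets of $\mathcal P$ with their conjunctions. An *invariant* is a subset whose conjunction holds initially, is inductive, and proves the assertions.

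A counterexample is a pair $(L,c)$, where $L$ is a finite set of configurations and $c$ is a configuration or the symbol $\bot$, which satisfies no formula. Positive counterexamples have $L=\emptyset$, and negative ones have $c=\bot$. A formula is *consistent* with $(L,c)$ if some member of $L$ violates it or $c$ satisfies it.

The teacher accepts a conjecture that proves the program correct. Otherwise, it returns a counterexample that is inconsistent with the conjecture (*progress*) and consistent with every invariant (*honesty*). These are the assumptions of [14].

The program is fixed in advance. The teacher may choose its counterexamples adversarially, knowing the learner and the dialogue so far, but it cannot foresee coin flips. The learner may continue after an acceptance and must output an accepted conjecture. Randomized learners must be correct on every run.

### 2.2 HOUDINI and a Baseline for Minimization

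HOUDINI starts with $X=\mathcal P$. After a counterexample $(L,c)$ with $c\ne\bot$, it removes the predicates that $c$ violates. By honesty, every invariant remains a subset of $X$, and a negative counterexample shows that none exists. If an invariant exists, HOUDINI thus reaches the largest one, say of size $m$, within $n-m+1$ rounds.

Let $X$ be an accepted invariant. A predicate is *necessary* if it belongs to every invariant $I\subseteq X$. It stays necessary when $X$ shrinks to a smaller invariant. Our algorithms maintain a set $K$ of necessary predicates, so $X$ is minimal once $K=X$.

For nonempty $S\subseteq X\setminus K$, the operation `Test`$(S)$ proposes $X\setminus S$ and returns

- *accepted*, if the teacher accepts;
- *blocked*, if the counterexample $(L,c)$ has $c=\bot$ or $c$ violates a predicate in $K$; and
- otherwise, the first predicate $b\in X\setminus(K\cup S)$ that $c$ violates, which exists by progress.

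**Lemma 1 (Tests).** *Let $I\subseteq X$ be an invariant. If* `Test`$(S)$ *is blocked or returns a predicate $b\in I$, then $I\cap S\ne\emptyset$.*

*Proof.* Suppose that $I\subseteq X\setminus S$ and that the teacher returns $(L,c)$. By progress, all members of $L$ satisfy $X\setminus S$ and hence $I$. By honesty, $c$ satisfies $I$. Since $K\subseteq I$, the test is not blocked and returns a predicate outside $I$. ∎

**Lemma 2 (Baseline).** *If $k=|X\setminus K|\ge1$, then $X$ can be reduced to a minimal invariant in at most $2k-1$ rounds.*

*Proof.* We keep a stack of disjoint nonempty sets $B_1,\dots,B_h\subseteq X\setminus K$ such that every invariant $I\subseteq X$ meeting $B_j$ contains $B_1\cup\dots\cup B_j$. While $X\ne K$, we push an arbitrary singleton if the stack is empty, and we call `Test`$(B_h)$.

- If it is accepted, we remove $B_h$ from $X$ and from the stack.
- If it is blocked, every invariant in $X$ meets $B_h$. We move the whole stack into $K$.
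- If it returns a predicate $b$ not on the stack, we push $\{b\}$.
- If it returns $b\in B_j$, then $j<h$, and we merge $B_j,\dots,B_h$.

The last two cases preserve the stack property because an invariant in $X$ that contains $b$ meets $B_h$, by Lemma 1. Each predicate is pushed at most once, and the first push costs no round. Every round without a push lowers the stack. Hence, there are at most $(k-1)+k$ rounds. ∎

We call this procedure `Finish`. HOUDINI followed by `Finish` takes at most $n+\max\{m,1\}\le2n$ rounds.

## 3 The KELLAR Horn-ICE Learning Algorithm

`Finish` may spend two rounds per predicate. A cheaper way to remove predicates is to drop one of them and resume HOUDINI, which costs one round per removed predicate. If the dropped predicate was necessary, however, the whole run is lost, and the teacher can conceal this for up to $n$ rounds.

KELLAR, shown as Algorithm 1, makes such *attempts* while limiting its losses. It is parameterized by a budget $\beta\ge1$ and a procedure `Attempt`, for which we give two implementations.

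**Algorithm 1.** The KELLAR learner

```
X ← result of HOUDINI (abort if there is no invariant)
K ← ∅;  w ← 0
while |X \ K| > √n and w < βn do
    run Attempt
    t ← number of rounds it played;  g ← decrease of |X \ K|
    w ← w + (t − g)
run Finish and return X
```

An attempt plays $t\ge1$ rounds. It replaces $X$ by an accepted subset, adds a necessary predicate to $K$, or changes nothing. We call $g$ its *gain* and $t-g$ its *waste*. Both implementations have $g\le t$, because each removed predicate, except the one initially dropped, was returned by a test before the last round. Both need $O(n)$ steps per round, as do HOUDINI and `Finish`, if a predicate evaluation or a random choice counts as one step.

In the rest of this section, we assume that an invariant exists. We write $T$ for the output and $w$ for the total waste.

**Lemma 3 (Accounting).** *The output $T$ is a minimal invariant. The number of rounds is at most $2n+w$ and at most $n+\sqrt n+(1+1/\beta)w$.*

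*Proof.* Each attempt has positive gain or positive waste, so the number of attempts is bounded. Minimality follows from Lemma 2. Let $k=|X\setminus K|$ when the loop ends. The three phases take at most
$$(n-m+1)+(m-k+w)+\max\{2k-1,0\}=n+w+\max\{k,1\}$$
rounds. Finally, $k\le n$, and either $k\le\sqrt n$ or $n\le w/\beta$. ∎

### 3.1 The Randomized KELLAR Algorithm

Algorithm 2 drops a random predicate and may abandon the run after each counterexample. Its parameter is $\gamma\in(0,1/2]$. The probability of abandoning is small enough to lose little on runs that would succeed, and large enough to shorten hopeless runs by a polynomial factor.

**Algorithm 2.** The attempt of KELLAR-Random

```
choose p uniformly from X \ K;  S ← {p}
for i = 1, 2, ... do
    case Test(S) of
        accepted:  X ← X \ S;  return
        blocked:   K ← K ∪ {p};  return
        b:         S ← S ∪ {b}
    with probability γ/(i+γ) return
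```

By Lemma 1 and induction, every invariant in $X$ that meets $S$ contains $p$. Hence, a test is blocked only if $p$ is necessary, which justifies the update of $K$.

**Theorem 1 (Randomized KELLAR algorithm).** *Suppose that a conjunctive invariant exists and that the teacher is honest and ensures progress. Then KELLAR-Random returns a minimal invariant $T$ within $(\beta+3)n$ rounds. The expected number of rounds is at most*
$$n+\sqrt n+\Big(1+\frac1\beta\Big)\Big(\frac{\gamma n}{1-\gamma}+\mathbb E|T|\cdot\big(8n^{1-\gamma}+2(\beta+1)\sqrt n\big)\Big).$$

*Proof (of Theorem 1).* An attempt plays at most $n$ rounds, so $w<(\beta+1)n$. Lemma 3 gives the first claim and reduces the second to a bound on $\mathbb E w$. By fixing its coins, we may assume that the teacher is deterministic.

*The cutoff.* The probability that the first $\ell-1$ coin flips of an attempt all say to continue is
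$$s(\ell)=\prod_{i=1}^{\ell-1}\frac{i}{i+\gamma}.$$
Since $(1+1/i)^\gamma\le1+\gamma/i$, we have $s(\ell)\le\ell^{-\gamma}$. From $\ell s(\ell)=(\ell+\gamma)s(\ell+1)$, induction gives
$$G(\ell):=\sum_{i=1}^{\ell}s(i)=\frac{\ell s(\ell)-\gamma}{1-\gamma}. \tag{1}$$
In particular, $\ell s(\ell)\ge1$ because $G(\ell)\ge1$.

*One attempt.* Condition on the history $\mathcal H_j$ before the $j$-th attempt. Let $k_j=|X\setminus K|$, and let $v_j$ be the number of necessary predicates in $X\setminus K$. Write $g_j$ and $w_j$ for the gain and the waste of the attempt.

Each choice of $p$ determines the number $\ell\le k_j$ of rounds that the attempt would play if it were never abandoned. The expected number of rounds that it actually plays is $G(\ell)$.

- If $p$ is not necessary, the complete run ends in acceptance with gain $\ell$. The expected gain is $\ell s(\ell)\ge1$. By (1), the expected waste is at most $\frac{\gamma}{1-\gamma}\ell s(\ell)$.
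- If $p$ is necessary, the expected waste is at most $G(k_j)\le2k_j^{1-\gamma}$.

Averaging over $p$ yields
$$\mathbb E[w_j\mid\mathcal H_j]\le\frac{\gamma}{1-\gamma}\mathbb E[g_j\mid\mathcal H_j]+2v_jk_j^{-\gamma},\qquad \mathbb E[g_j\mid\mathcal H_j]\ge1-\frac{v_j}{k_j}.$$
Call the attempt *regular* if $v_j\le k_j/2$, a condition determined by $\mathcal H_j$. A regular attempt has expected gain at least $1/2$, and therefore
$$\mathbb E[w_j\mid\mathcal H_j]\le\mathbb E\Big[\frac{\gamma}{1-\gamma}g_j+4v_jg_jk_j^{-\gamma}\;\Big|\;\mathcal H_j\Big]. \tag{2}$$

*All attempts.* On every run, $\sum_jg_j\le n$. Moreover, $v_j\le|T|$, since $T$ is an invariant contained in every earlier value of $X$. As $k_{j+1}=k_j-g_j$, we obtain
$$\sum_jv_jg_jk_j^{-\gamma}\le|T|\sum_{h=1}^nh^{-\gamma}\le2|T|n^{1-\gamma}.$$
By (2), the expected total waste of the regular attempts is at most $\frac{\gamma n}{1-\gamma}+8n^{1-\gamma}\,\mathbb E|T|$.

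If a run contains an irregular attempt $j$, then $|T|\ge v_j>k_j/2>\sqrt n/2$. The entire waste of that run is less than $(\beta+1)n<2(\beta+1)|T|\sqrt n$. Adding the two contributions and applying Lemma 3 completes the proof. ∎

**Corollary 1.** *Let the program be $r$-sparse, where $r\ge1$ is given.*

1. *If $n\ge4$ and $r\log n\le\sqrt n$, a minimal invariant can be learned in $n+O\big(n\log(r\log n)/\log n\big)$ expected rounds, and in at most $4n$ rounds on every run. The expectation is at most $n+o(n)$ for $r=n^{o(1)}$.*
2. *If $r\le n^\alpha$ for a constant $\alpha<1/2$, then $\big(\frac1{1-\alpha}+o(1)\big)n$ expected rounds suffice.*

*Proof.* Choose $\gamma=\log(r\log n)/\log n$, so that $r\sqrt n\le rn^{1-\gamma}=n/\log n$. For the first claim, take $\beta=1$. For the second, take $\beta=\log n$ and note that $\gamma\le\alpha+o(1)$ and $r\sqrt n\log n=o(n)$. ∎

### 3.2 The Deterministic KELLAR Algorithm

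A deterministic learner cannot count on dropping an unnecessary predicate. Algorithm 3 instead ensures that a long attempt is blocked only if all remaining invariants are large. It collects the removed predicates in disjoint layers of sizes $1,\lambda,\lambda^2,\dots$, where $\lambda\ge2$ is an integer. Whenever a layer is full, it puts all older layers back.

**Algorithm 3.** The attempt of KELLAR-Layered

```
choose any p in X \ K;  Q_0 ← {p}
for i = 0, 1, ... do                           // stage i
    S ← Q_i;  Q_{i+1} ← ∅
    while |Q_{i+1}| < λ^{i+1} do
        case Test(S) of
            accepted:  X ← X \ S;  return
            blocked:   K ← K ∪ {p};  return
            b:         S ← S ∪ {b}
                       if b ∉ Q_0 ∪ ... ∪ Q_i then add b to Q_{i+1}
```

**Theorem 2 (Deterministic KELLAR algorithm).** *Under the assumptions of Theorem 1, KELLAR-Layered with $\beta=1$ returns a minimal invariant $T$ within*
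$$\min\big\{7n,\ n+\sqrt n+12n/\lambda+6|T|\lambda^{|T|}\big\}$$
*rounds. For $r$-sparse programs with $1\le r=o(\log n)$, a suitable $\lambda$ gives $n+O(n^{1-1/(r+1)})=n+o(n)$ rounds.*

*Proof (of Theorem 2).* By Lemma 1 and induction, an invariant $I\subseteq X$ that meets $S$ during stage $i$ meets $Q_i$. Since $Q_{i+1}\subseteq S$, an invariant in $X$ that meets $Q_{i+1}$ also meets $Q_i$. If stage $i$ is blocked, every invariant in $X$ therefore meets each of the disjoint sets $Q_i,\dots,Q_0$. This shows that $p$ is necessary and that $i+1\le|T|$.

Next, consider an attempt that ends in stage $i$. Let $\sigma_j=\sum_{h=0}^{j-1}\lambda^h\le2\lambda^{j-1}$. Apart from the last round of the attempt, each round of stage $j$ adds a predicate to $Q_{j+1}$ or returns a member of $Q_0\cup\dots\cup Q_{j-1}$. The latter happens at most $\sigma_j$ times. Hence, the number of rounds satisfies
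$$t\le\sum_{j=0}^{i}\lambda^j+|Q_{i+1}|+\sum_{j=1}^{i}\sigma_j\le\lambda^i+|Q_{i+1}|+6\lambda^{i-1}. \tag{3}$$
The layers are disjoint, so $t\le4n$. Thus $w<5n$, and Lemma 3 gives the bound $7n$.

If the attempt is accepted, its gain is $g\ge\lambda^i+|Q_{i+1}|$, and (3) bounds its waste by $6g/\lambda$. If it is blocked, (3) gives $t\le3\lambda^{i+1}\le3\lambda^{|T|}$. Each blocked attempt adds a new predicate to $K\subseteq T$. Consequently,
$$w\le6n/\lambda+3|T|\lambda^{|T|},$$
and Lemma 3 gives the second bound.

For the last claim, take $\lambda=\lfloor(n/r)^{1/(r+1)}\rfloor$. Then $r\lambda^r\le n/\lambda$ and $\lambda\ge n^{1/(r+1)}/4\to\infty$. ∎

### 3.3 Relevant Predicates

In [14], a predicate is *relevant* if it is false on a member of $L$ for some counterexample $(L,c)$ received. Every predicate $p$ in the output of KELLAR is relevant. Indeed, our proofs that a predicate belongs to all invariants $I\subseteq X$ use only that $I$ is consistent with the counterexamples received. So some $(L,c)$ is inconsistent with $T\setminus\{p\}$. Since it is consistent with $T$, a member of $L$ violates $p$.

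Relevance of the output alone can be achieved in $n+2$ rounds, without any sparsity assumption. After HOUDINI has found $X$, we grow a conjecture $R\subseteq X$ from the empty set, in the spirit of [10]. Each counterexample $(L,c)$ to $R$ is consistent with $X$. Hence, a member of $L$ violates some predicate in $X\setminus R$, and we add this predicate to $R$. This takes at most $m+1$ further rounds.

## 4 Lower Bounds

Our hard programs are single nondeterministic loops over $n$ Boolean variables, one per predicate. We identify a configuration with the set of predicates that are true in it. For a nonempty chain $\mathcal F$ of subsets of $\mathcal P$, the program $\Pi_{\mathcal F}$ is defined as follows.

- The initial configuration is $\mathcal P$.
- There is a transition from $c$ to $d$ if every $I\in\mathcal F$ with $I\subseteq c$ satisfies $I\subseteq d$.
- If $\emptyset\notin\mathcal F$, the assertion excludes the configuration $\emptyset$. Otherwise, it excludes nothing.

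For $b\in H$, let $[H,b]$ denote the counterexample $(\{H\},H\setminus\{b\})$, and call $b$ its *head*. Then
$$[H,b]\text{ is a transition of }\Pi_{\mathcal F}\iff\text{no }I\in\mathcal F\text{ satisfies }b\in I\subseteq H. \tag{4}$$
The invariants of $\Pi_{\mathcal F}$ are exactly the members of $\mathcal F$. Members are invariants by construction. A nonempty $H\notin\mathcal F$ is refuted by $[H,b]$, where $b$ lies outside the largest member of $\mathcal F$ contained in $H$, if there is one. If $\emptyset\notin\mathcal F$, the conjecture $\emptyset$ is refuted by the negative counterexample $\emptyset$, and our teachers always answer it this way.

**Arbitrary Conjectures.** View a formula $\varphi$ as a set of configurations. If $\varphi$ is empty or not upward closed, the teacher returns the initial configuration or a transition from some $c\in\varphi$ to a superset $d\notin\varphi$. These answers are valid for every $\mathcal F$.

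Otherwise, the teacher treats $\varphi$ as the conjunction $H$, where $H$ is the first minimal element of $\varphi$ in a fixed order. The counterexamples to $H$ described above also refute $\varphi$. If the teacher would accept $H$ but $\varphi$ has another minimal element, it uses that one instead. The two are incomparable, and the sets that our teachers accept form a chain, so $\varphi$ is then rejected. It thus suffices to specify the answers to conjunctions.

### 4.1 No Sublinear Learner Exists

**Theorem 3 (Linear lower bound).** *Let $1\le r\le n$. For every learner, there are a program with a unique invariant, of size $r$, and a teacher for which the first acceptance takes at least $1+\frac{r}{r+1}(n-r)$ expected rounds. For deterministic learners, the bound is $n-r+1$.*

*Proof (of Theorem 3).* Let $\mathcal F=\{T\}$ for a uniformly random $r$-element set $T$. Given a nonempty $H$, the teacher inspects its predicates in a fixed order until it finds some $b\notin T$, and answers $[H,b]$. If $H\subsetneq T$, it answers $[H,b]$ for the first $b\in H$. Both answers are valid by (4).

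Let $\tau$ be the first round in which the first minimal element of the conjecture is $T$. Nothing is accepted before round $\tau$. In that round, the teacher inspects all of $T$ and nothing else. Each earlier round inspects at most one predicate outside $T$.

Fix the coins of the learner. Up to round $\tau$, each newly inspected predicate is determined by the results of the earlier inspections. These results therefore form a prefix of a uniformly random arrangement of $r$ members and $n-r$ non-members of $T$. Let $Z$ count the non-members before the last member. Then $\tau\ge Z+1$ and $\mathbb EZ=\frac{r}{r+1}(n-r)$. Averaging gives the first claim. The second holds because $Z=n-r$ for some $T$. ∎

Thus, the bound $n+o(n)$ of Theorem 2 is optimal up to lower-order terms, and so is that of Corollary 1 when $r\to\infty$.

### 4.2 Randomization Is Necessary

**Theorem 4 (Deterministic lower bound).** *Let $8\ln(2n)\le r<n$ and $\varepsilon=8\ln(2n)/r$. Every deterministic learner that returns a minimal invariant for all $r$-sparse programs needs at least $2(n-r)/(1+\varepsilon)$ rounds in the worst case. In particular, it needs $2n-o(n)$ rounds if $r=\omega(\log n)$.*

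*Proof (of Theorem 4).* We answer $N<2(n-r)/(1+\varepsilon)$ conjectures. We then exhibit an $r$-sparse program for which all answers are valid and whose only minimal invariant has not been accepted.

*The adversary.* We maintain a shrinking set $V$, initially $\mathcal P$, and the chain $\mathcal A$ of accepted sets. We accept $H$ exactly if $H\in\mathcal A\cup\{V\}$, so all members of $\mathcal A$ contain $V$. To any other $H\not\subseteq V$, we answer $[H,b]$ with $b\in H\setminus V$ outside every member of $\mathcal A$ contained in $H$. Such a $b$ exists because $\mathcal A$ is a chain of supersets of $V$.

We call the rounds with $\emptyset\ne H\subsetneq V$ *proper* and group them into epochs. During an epoch, we maintain disjoint sets $C,M\subseteq V$ and a set $W\subseteq M$, all initially empty. Intuitively, $C$ is reserved for the final invariant, $M$ holds predicates that have cost one round so far, and one member of $W$ must be kept.

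In a proper round, let $S=V\setminus H$. In the first round of an epoch, we begin by placing some $z\in S$ in $C$. We then check the following case.

- **(a)** If some $b\in H\cap M$ has $W\ne\{b\}$, answer $[H,b]$ and delete $b$ from $V$, $M$, and $W$.

If (a) does not apply but $H\cap M\ne\emptyset$, then $H\cap M=W=\{x\}$ for some $x$. We *promote* $x$ by moving it from $M$ to $C$ and setting $W=\emptyset$. Whenever (a) does not apply, we thus have $M\subseteq S$, and we continue as follows.

- **(b)** If $S\cap C\ne\emptyset$, answer $[H,b]$ for any $b\in H$. If $b\notin C$, add it to $M$.
- **(c)** If $S\cap C=\emptyset$, then $z\in H$, and we answer $[H,z]$. If $W=\emptyset$ and $M\ne\emptyset$, set $W=M$ (a *refill*). If $W=M=\emptyset$, add some member of $S$ to $C$ (a *seed*).

The epoch ends after its $t$-th round if $|M|+2\le\varepsilon t$. At that point, we delete the heads of all its rounds from $V$.

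*The set $V$ stays large.* Charge each round of type (a) or (b) to its head, each seed round to the seed, and each refill to the predicate later promoted from that $W$, if any. A predicate deleted in (a) has two charges from its epoch. A head deleted at the end of an epoch is one of the following:

- a promoted predicate, charged for entering $M$ and for a refill;
- a seed, charged for its seed round and for a round of type (b);
- a member of $M$, charged once; or
- the predicate $z$.

So a completed epoch of $t$ rounds deletes at most $(t+|M|+2)/2\le(1+\varepsilon)t/2$ predicates, and an unfinished one deletes at most $t/2$. Hence, $n-|V|\le(1+\varepsilon)N/2<n-r$. That is, $|V|>r$ throughout.

*The final invariant is small.* After the $N$ rounds, let $T$ consist of $C$ and, if $W\ne\emptyset$, one member of $W$. If no epoch is in progress, let $T$ be any singleton in $V$.

In an unfinished epoch, $|M|+2>\varepsilon t$ holds after each round $t$. Seeds require $M=\emptyset$, so there are fewer than $2/\varepsilon$ of them. A refill in round $t$ creates a set $W$ with $3|W|\ge|M|+2>\varepsilon t$. The next refill requires $|W|-1$ rounds of type (a) and one further round. It therefore occurs after time $(1+\varepsilon/3)t$. Since $N<2n$ and $\ln(1+\varepsilon/3)\ge\varepsilon/4$, there are at most $1+4\ln(2n)/\varepsilon$ refills. Each contributes at most one predicate to $T$. Counting $z$ as well, we get
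$$|T|\le2+\frac{2+4\ln(2n)}{\varepsilon}\le\frac{8\ln(2n)}{\varepsilon}=r.$$

*All answers are valid.* The following holds after every round. For each past proper round, with its set $S$ and head $b$,
$$b\notin V,\qquad\text{or}\qquad S\cap C\ne\emptyset,\qquad\text{or}\qquad\emptyset\ne W\subseteq S. \tag{5}$$
Each of (a), (b), and (c) establishes (5) for the current round. It is preserved because (a) never empties $W$, a promotion moves the last member of $W$ into $C$, a refill happens only when $W$ is empty, and the end of an epoch deletes all its heads.

Let $\mathcal F=\mathcal A\cup\{T\}$, which is a chain of nonempty sets. We check (4) for an answer $[H,b]$. If $H\not\subseteq V$ at that time, the choice of $b$ covers the sets accepted earlier, while $T$ and the sets first accepted later omit $b$. If the round was proper, the sets accepted earlier are not contained in $H$. By (5), the set $T$ and each later value of $V$ either omit $b$ or meet $S$, and in the latter case they are not contained in $H$.

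The dialogue is thus valid for $\Pi_{\mathcal F}$. The only minimal invariant of this program is $T$, and it has not been accepted because $|T|\le r<|V|$. For the last claim of the theorem, apply the bound with $\min\{r,\lfloor\sqrt n\rfloor\}$ in place of $r$. ∎

### 4.3 Sparsity Is Necessary

**Theorem 5 (Unrestricted programs).** *There are a program and a teacher against which every learner that always returns a minimal invariant, randomized or not, plays at least $2n$ rounds.*

*Proof (of Theorem 5).* Take $\mathcal F=\{\mathcal P\}$. Fix a full binary tree with leaves $\mathcal P$, and identify each of its $2n-1$ nodes with the set of leaves below it. Given $\emptyset\ne H\subsetneq\mathcal P$, let $S=\mathcal P\setminus H$. The teacher answers $[H,b]$, where $b\in H$ lies in the smallest node that strictly contains $S$.

For a node $D$, this answer is inconsistent with $\mathcal P\setminus D$ only if $S\subseteq D$ and $b\notin D$, which forces $D=S$. The negative counterexample is inconsistent only with the complement of the root. So each round refutes at most one of the $2n-1$ sets $\mathcal P\setminus D$.

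The learner must output $\mathcal P$, whose acceptance takes one more round. If some $\mathcal P\setminus D$ is left unrefuted, the same dialogue is valid for the chain $\{\mathcal P\setminus D,\mathcal P\}$, for which that output is not minimal. ∎

## 5 Conclusion

Sparsity cannot make Horn-ICE learning of conjunctions sublinear. It does allow minimal invariants to be learned within HOUDINI's round bound, up to lower-order terms. This holds deterministically for $r=o(\log n)$ and in expectation for $r=n^{o(1)}$, whereas deterministic learners need $2n-o(n)$ rounds for $r=\omega(\log n)$.

Several questions remain open. We do not know the optimal constant for randomized learners when $r=n^\alpha$, or for deterministic learners when $r=\Theta(\log n)$. It would also be useful to obtain the same bounds without being given $r$. Finally, our results count rounds, and we have not measured how KELLAR affects the time spent in the theorem prover.
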